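# The Optimal Rate of Convergence for Specification Tests of Continuous Treatment Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the null distribution of a specification test for a continuous treatment effect model can be approximated. Let the stabilized weights and the conditional mean of the residual have Hölder exponents $\alpha$ and $\beta$ in $d$ variables, with $\kappa=(\alpha+\beta)/d>1/2$. We construct a test process with the same first-order expansion as that of Huang, Linton and Zhang (2022). Their weak convergence is strengthened to a total variation approximation, by a Gaussian law computed from the data, with error $N^{1/2-\kappa+o(1)}$. The Cramér–von Mises and Kolmogorov–Smirnov $p$-values are uniform up to $N^{1-2\kappa+o(1)}$. Both bounds hold uniformly over the null model and cover average and quantile models with estimated parameters. For $\kappa>1$ they are smaller than the classical orders $N^{-1/2}$ and $N^{-1}$. We prove that no procedure with the same first-order behaviour improves either exponent.

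## 1 Introduction

Many causal questions concern the amount of a treatment. With observational data they are usually answered by assuming that the recorded covariates account for selection, and then estimating a dose-response function (Hirano and Imbens, 2004; Kennedy et al., 2017). A parametric model for this function is easy to interpret and can be estimated at the root-$N$ rate (Ai et al., 2021). Its conclusions depend on its specification, which should therefore be tested.

Huang, Linton and Zhang (2022), henceforth HLZ, gave such a test for a general residual function. They combine the integrated moment approach of Bierens (1982) and Stute (1997) with the balancing weights of Ai et al. (2021). Their main result, Theorem 1, states that under the null hypothesis the test process is a normalized sum of independent terms up to $o_P(1)$, and converges weakly to a Gaussian process. The theorem concerns a fixed distribution and gives no rate.

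Related limit theorems have been obtained for doubly robust tests by Westling (2022), Doss et al. (2022), Hudson et al. (2023) and Wang, Osom and Zhang (2026). The smoothness needed for first-order inference is also well understood. For a binary treatment, the boundary is $\alpha+\beta=d/2$ (Robins et al., 2009), and higher-order influence functions are efficient above it (Robins et al., 2008; Liu et al., 2017). Bonvini and Kennedy (2022) and Zhang, Liu and Zhang (2026) extend these estimators to dose-response functions and general treatment models.

Less is known about the accuracy of the resulting inference. Chernozhukov, Newey and Singh (2023) give a Berry–Esseen bound for scalar debiased estimators. It contains a term of order $N^{-1/2}$ and further terms in the estimation errors of the nuisance functions. Nishiyama and Robinson (2000) derive Edgeworth expansions for average derivatives. Minimax coverage error is studied by Hall and Jing (1995), and for local polynomial regression by Calonico, Cattaneo and Farrell (2022). To our knowledge, the smallest attainable error in level is not known for any test of a dose-response model.

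We find its exponent for every $\kappa>1/2$. Our process satisfies all four conclusions of HLZ's Theorem 1, with the same influence function. In addition:

1. Its null law is within $N^{1/2-\kappa+o(1)}$ in total variation of a Gaussian law that the user can simulate (Theorem 1).
2. Its Cramér–von Mises (CM) and Kolmogorov–Smirnov (KS) tests have error in level at most $N^{1-2\kappa+o(1)}$ (Theorem 3).
3. Neither exponent can be improved by any procedure with the same first-order behaviour (Theorem 4).

Thus skewness, discreteness of the outcome and estimation of the parameter set no polynomial limit on accuracy. The limit comes from adjusting for the confounders. For example, with one covariate and $\alpha=\beta=2$, the optimal error in level is $N^{-3+o(1)}$.

The construction has three steps. The first is a weighting form of the empirical higher-order estimator of Liu et al. (2017), with sample splitting in the spirit of Newey and Robins (2018). The second removes the unknown parameter through the classical unbiased estimator of a polynomial (Halmos, 1946). The third, which is the main new device, turns independent vectors of nearly zero mean into an almost exactly Gaussian vector close to their normalized sum. It draws on the link between multilinear statistics and Hermite polynomials (Rubin and Vitale, 1980), the product statistics of Waudby-Smith and Ramdas (2024), and sampling from signed kernels (Lou, Bresler and Pananjady, 2024). The lower bound starts from the mixtures of Robins et al. (2009) and takes a second difference over two halves of the covariate space.

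Section 2 sets up the problem and Section 3 defines the statistic. Section 4 gives its large sample properties. Section 5 treats $p$-values and optimality. The proofs are in the supplementary material at the end.

## 2 Basic framework

We observe $N$ independent copies of $O=(Z,Y)$, where $Z=(T,X)\in[0,1]^d$ and $d\ge2$. Here $T$ is a scalar treatment, $X$ is a vector of covariates, and $Y=Y^*(T)$ for potential outcomes $Y^*(t)$.

**Assumption 1.** $Y^*(t)\perp T\mid X$ for every $t$.

Let $m$ be a residual function and $g(t;\theta)$ a working model, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^p$. Write
$$
m_\theta=m\{Y;g(T;\theta)\},\qquad \mu_\theta(Z)=E(m_\theta\mid Z),\qquad \Delta_\theta(t)=\int\mu_\theta(t,x)\,dF_X(x).
$$
By Assumption 1, $\Delta_\theta(t)=E[m\{Y^*(t);g(t;\theta)\}]$. The hypothesis to be tested is
$$
H_0:\quad \Delta_{\theta^*}(t)=0\ \text{ for all }t,\ \text{ for some }\theta^*\in\Theta .
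$$
The stabilized weights are $\pi_0=f_T/f_{T|X}$. We write $Pf$ for the expectation of $f(O)$ and put $Q=F_T\otimes F_X$. Then $Qf=P(\pi_0f)$ for functions of $Z$.

HLZ's test depends on a vector of instruments $w(\cdot;\theta)$ and a family of weight functions $\mathscr H_t=\mathscr H(\cdot,t)$, $t\in[0,1]$. To describe its limit, let $\dot\Delta=\nabla_\theta\Delta_\theta|_{\theta^*}$ and
$$
\Gamma=\int w(\cdot;\theta^*)\dot\Delta^\top dF_T,\qquad
\mathscr H_t^\perp=\mathscr H_t-\Big(\int\mathscr H_t\dot\Delta^\top dF_T\Big)(\Gamma^\top\Gamma)^{-1}\Gamma^\top w(\cdot;\theta^*).
$$
For a bounded function $h$ on $[0,1]$, define
$$
\chi(h)=\pi_0(Z)h(T)\{m_{\theta^*}-\mu_{\theta^*}(Z)\}+\int h(s)\mu_{\theta^*}(s,X)\,dF_T(s).
$$
Its mean is $\int h\Delta_{\theta^*}dF_T$. The influence function in HLZ's Theorem 1 is $\eta(t)=\chi(\mathscr H_t^\perp)$. We put
$$
J_N^\eta(t)=N^{-1/2}\sum_{i=1}^N\eta_i(t),
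$$
and let $J_\infty$ be the centred Gaussian process with the covariance of $\eta$.

## 3 Test statistic

Fix an integer $D\ge3(\alpha+\beta)$. This is the only information about smoothness that the statistic uses. Put
$$
k=\lceil\log\log N\rceil,\quad G=\lceil e^{\sqrt{\log N}}\rceil,\quad G_0=\lceil\sqrt G\rceil,\quad \delta=N^{-1/4},\quad R=(1+pD)^D .
$$
Divide the sample into one pilot block and $G_0+G$ batches of $R$ blocks each. Every block has $n=\lfloor N/\{1+R(G_0+G)\}\rfloor$ observations.

Divide $[0,1]$ into $k$ equal intervals. Let $\iota(t)\in\mathbb R^k$ be the vector of their indicators, and let $\bar h\in\mathbb R^k$ contain the averages of a function $h$ over them. The vector
$$
\Psi(\theta)=\int\iota\,\Delta_\theta\,dF_T
$$
vanishes at $\theta^*$ under $H_0$.

**Step 1: a nearly unbiased estimator of $\Psi$ from one block.** Partition $[0,1]^d$ into $K$ equal cubes, where $K^{1/d}$ is the least multiple of $k$ not below $(n/G^{12})^{1/d}$. Let $u(z)$ be a basis of the functions that are polynomials of degree at most $D$ on each cube.

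Cut the block into pieces $0,1,\dots,L$, where $L=\lceil\log^2N\rceil$. All pieces except piece 1 have $n_0=\lfloor n/G^4\rfloor$ observations. Let $\mathbb P_l$ be the sample mean in piece $l$. Let $\mathbb Q_lf$ be the mean of $f(T_i,X_{i'})$ over its pairs $i\ne i'$, and let $V_l=\mathbb P_luu^\top$. Define
$$
\begin{aligned}
\gamma_1&=u^\top V_0^{-1}\mathbb Q_0u, & e_1&=\mathbb Q_1u-\mathbb P_1(\gamma_1u),\\
\gamma_l&=u^\top V_0^{-1}e_{l-1}, & e_l&=e_{l-1}-\mathbb P_l(\gamma_lu),\qquad 2\le l\le L .
\end{aligned}
$$
Before $e_l$ is computed, $\gamma_l$ is reset to zero if it is undefined or too large. The bound on its supremum norm is $\log N$ for $l=1$ and $G^{-3}$ for $l\ge2$. Each later piece corrects the imbalance left by the earlier ones. Set
$$
\widehat\Psi(\theta)=\sum_{l=1}^L\mathbb P_l(\gamma_l\,\iota\, m_\theta).
$$

**Step 2: elimination of $\theta$.** Using the pilot block, let $\tilde\theta$ minimize $\|\widehat\Psi(\theta)\|_1$ over a $1/N$-net of $\Theta$ with $O(N^p)$ points. Let $\tilde\Psi'$ be the $k\times p$ matrix of forward difference quotients of this $\widehat\Psi$ at $\tilde\theta$, with step $\delta$. Let $W$ have as rows the interval averages of the coordinates of $w(\cdot;\tilde\theta)$. Put
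$$
\tilde\Gamma=W\tilde\Psi',\qquad A=(\tilde\Gamma^\top\tilde\Gamma)^{-1}\tilde\Gamma^\top W .
$$

Consider an array $c=(c_\nu)$ of vectors in $\mathbb R^k$, indexed by $\nu\in\{0,\dots,D\}^p$. Let $c(\vartheta)$ be its tensor-product Lagrange interpolant, and define
$$
\vartheta_0=0,\qquad \vartheta_{i+1}=\vartheta_i-Ac(\vartheta_i),\qquad \mathcal F(c)=c(\vartheta_D). \tag{3.1}
$$
Then $\mathcal F$ is a polynomial in $c$ of degree at most $R$. Let $\overline{\mathcal F}(c^1,\dots,c^R)$ be the unique symmetric map that is affine in each argument and satisfies $\overline{\mathcal F}(c,\dots,c)=\mathcal F(c)$.

In each batch, compute the array $\hat c_\nu=\widehat\Psi(\tilde\theta+\delta\nu)/\delta$ from each of the $R$ blocks, and put
$$
S=\sqrt{Rn}\,\delta\,\overline{\mathcal F}(\hat c^1,\dots,\hat c^R).
$$
Reset $S$ to zero if $\|S\|>G^{1/10}$.

**Step 3: transformation to a Gaussian vector.** Let $\widehat\Omega$ be $k^{-4}I$ plus the average of $SS^\top$ over the first $G_0$ batches. Let $S_1,\dots,S_G$ come from the remaining batches. With $\phi_\Omega$ the $N(0,\Omega)$ density, define
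$$
\varrho=\prod_{j=1}^G\big(1-G^{-1/2}S_j^\top\nabla\big)\,\phi_{\widehat\Omega}. \tag{3.2}
$$
This function integrates to one. Draw $\xi$ from the density proportional to its positive part. The test process and statistics are
$$
\tilde J_N(t)=\overline{\mathscr H}_t^{\top}\xi,\qquad
\widetilde{CM}_N=\int\tilde J_N^2\,d\tilde F_T,\qquad
\widetilde{KS}_N=\sup_t|\tilde J_N(t)|,
$$
where $\tilde F_T$ is the empirical distribution of $T$ in the pilot block. If Step 2 meets a singular matrix or a point outside $\Theta$, put $\xi=0$ and $\widehat\Omega=I$.

**Remark 1.** The function (3.2) is affine in each $S_j$. If the $S_j$ have mean zero, its expectation is therefore exactly $\phi_{\widehat\Omega}$, whatever their other moments are. Given the data, however, it is close to a narrow Gaussian density centred at $G^{-1/2}\sum_jS_j$. The randomization thus has no first-order effect.

**Remark 2.** The tuning sequences are chosen to keep the proofs short. We make no claim about performance at moderate sample sizes.

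## 4 Large sample properties

### 4.1 Asymptotic properties under the null hypothesis

Fix a constant $C_0$ and exponents $\alpha,\beta>0$ with $\kappa=(\alpha+\beta)/d>1/2$.

**Assumption 2.** The functions $f_T$, $f_X$ and $\pi_0$ take values in $[1/C_0,C_0]$. Also, $\|\pi_0\|_{C^\alpha}\le C_0$, and $\|\mu_\theta\|_{C^\beta}\le C_0$ for all $\theta$.

**Assumption 3.** For all $\theta,\theta'\in\Theta$:

- (i) $E\{\exp(|m_\theta|/C_0)\mid Z\}\le C_0$;
- (ii) $E\{(m_\theta-m_{\theta'})^2\mid Z\}\le C_0\|\theta-\theta'\|$;
- (iii) the derivatives of $\Delta_\theta(t)$ in $\theta$ up to order $D+1$ are bounded by $C_0$.

**Assumption 4.** Each $\mathscr H_t$ and each coordinate of $w(\cdot;\theta)$ has supremum norm and total variation at most $C_0$. The function $w$ is $C_0$-Lipschitz in $\theta$, and $\int_0^1(\mathscr H_t-\mathscr H_{t'})^2ds\le C_0|t-t'|$.

**Assumption 5.** The ball of radius $1/C_0$ about $\theta^*$ lies in $\Theta$, and $\int_0^1\operatorname{Var}\eta(t)\,dt\ge1/C_0$. For all $\theta\in\Theta$,
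$$
\Big\|\int w(\cdot;\theta)(\Delta_\theta-\Delta_{\theta^*})\,dF_T\Big\|\ge\|\theta-\theta^*\|/C_0 .
$$

Assumption 2 asks for no smoothness of the marginal densities. It allows $\alpha$ to be arbitrarily small, whereas the theory of the weights used by HLZ needs $\alpha>d/2$ at least. Parts (i) and (iii) of Assumption 3 are stronger than HLZ's moment and differentiability conditions. We use them to obtain rates of arbitrary polynomial order. Assumption 4 covers the indicator, logistic and cosine-sine weight functions. Assumption 5 is a uniform version of identification and nondegeneracy.

Let $\mathcal P(\epsilon)$ be the set of laws that satisfy these assumptions for some $\theta^*$ with $\sup_t|\Delta_{\theta^*}(t)|\le\epsilon$. The null model is $\mathcal P_0=\mathcal P(0)$.

Let $\mathcal D$ denote the data in the pilot block and the first $G_0$ batches. Define $J_N^*(t)=\overline{\mathscr H}_t^\top\xi^*$, where $\xi^*\sim N(0,\widehat\Omega)$ given $\mathcal D$.

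**Theorem 1.** *The following statements hold.*

*(i) Uniformly over $\mathcal P_0$, $\ \sup_t|\tilde J_N(t)-J_N^\eta(t)|=o_P(1)$.*

*(ii) For each $P\in\mathcal P_0$, $\tilde J_N$ converges weakly to $J_\infty$ in $\ell^\infty[0,1]$. So does $J_N^*$, conditionally on $\mathcal D$, in probability. The statistics $\widetilde{CM}_N$ and $\widetilde{KS}_N$ converge in distribution to $\int J_\infty^2dF_T$ and $\sup_t|J_\infty(t)|$.*

*(iii) With $B$ ranging over all Borel sets of paths,*
$$
\sup_{P\in\mathcal P_0}E\sup_B\big|P(\tilde J_N\in B\mid\mathcal D)-P(J_N^*\in B\mid\mathcal D)\big|\le N^{1/2-\kappa+o(1)} .
$$

*(iv) If $B$ is restricted to sets with $B=-B$, the bound in (iii) improves to $N^{1-2\kappa+o(1)}$.*

The proof is in Section D. Parts (i) and (ii) are the conclusions of HLZ's theorem, and parts (iii) and (iv) are the improvement. The factors $N^{o(1)}$ are at most $\exp(C\sqrt{\log N})$.

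### 4.2 Special cases

For the average dose-response model, $m_\theta=Y-g(T;\theta)$. Assumption 3 holds if $Y$ has a bounded conditional exponential moment and $g$ has $D+1$ bounded derivatives in $\theta$. The outcome may be binary or a count, because no Cramér condition is used.

For the quantile model, $m_\theta=\tau-1\{Y<g(T;\theta)\}$ and $\Delta_\theta(t)=\tau-F_{Y^*(t)}\{g(t;\theta)\}$. Assumption 3 holds if $f_{Y|Z}$ is bounded, $g$ is as above, and the distribution functions $F_{Y^*(t)}$ have $D+1$ uniformly bounded derivatives. The jump in the residual does not affect the rates.

### 4.3 Asymptotic properties under local and fixed alternatives

**Theorem 2.** *(i) For every $C$, Theorem 1(i) holds uniformly over $\mathcal P(CN^{-1/2})$. Over this class, the bounded Lipschitz distance between the conditional law of $J_N^*$ and the law of $J_\infty$ is uniformly $o_P(1)$.*

*(ii) If a fixed law satisfies Assumptions 1–3 but not $H_0$, then the pilot minimum $\|\widehat\Psi(\tilde\theta)\|_1$ exceeds $N^{-1/3}$ with probability tending to one.*

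The mean of $J_N^\eta(t)$ is $\sqrt N\int\mathscr H_t^\perp\Delta_{\theta^*}dF_T$. By part (i), the added accuracy costs no first-order power against alternatives of order $N^{-1/2}$.

## 5 Approximation for the null distribution

### 5.1 Accuracy of the $p$-values

For either statistic, let $\hat p$ be the conditional probability that its value at $J_N^*$ exceeds the observed value, with ties broken at random. Set $\hat p=0$ if the pilot minimum exceeds $N^{-1/3}$. By Theorem 2(ii), the test is then consistent.

Let $\Upsilon(J)$ be $(\int J^2dF_T)^{1/2}$ in the CM case and $\sup_t|J(t)|$ in the KS case. For a level $a\in(0,1)$, let $c_P$ be the $(1-a)$-quantile of $\Upsilon(J_\infty)$. We call a sequence of possibly randomized tests $\varphi_N$ *first-order equivalent* if
$$
\sup_{P\in\mathcal P_0}E_P\big|\varphi_N-1\{\Upsilon(J_N^\eta)>c_P\}\big|\to0 .
$$
The indicator is the infeasible test that HLZ's procedure approximates.

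**Theorem 3.** *For both statistics,*
$$
\sup_{P\in\mathcal P_0}\ \sup_{0\le a\le1}|P(\hat p\le a)-a|\le N^{1-2\kappa+o(1)} .
$$
*For each $a\in(0,1)$, the test $1\{\hat p\le a\}$ is first-order equivalent.*

### 5.2 Optimality

Let $m$ be either residual of Section 4.2, and let $g$ be infinitely differentiable in $(t,\theta)$. Under a law $P^\circ$, let $Z$ be uniform and $Y=g(T;\theta^*)+\epsilon$. Here $\epsilon$ is independent of $Z$ and normal with unit variance, located so that $E^\circ m_{\theta^*}=0$. Suppose that Assumptions 4 and 5 hold at $P^\circ$ for some constant. An example is the linear model with $w=(1,t)^\top$ and indicator weight functions.

**Theorem 4.** *If $C_0$ is large enough, there are $c>0$ and $t_0\in[0,1]$ with the following properties.*

*(i) Every process $\check J_N$, randomized or not, that satisfies Theorem 1(i) has*
$$
\liminf_{N\to\infty}N^{\kappa-1/2}\sup_{P\in\mathcal P_0}\big|E_P\operatorname{sign}\check J_N(t_0)\big|\ge c .
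$$

*(ii) Every first-order equivalent sequence of tests of level $a$ has*
$$
\liminf_{N\to\infty}N^{2\kappa-1}\sup_{P\in\mathcal P_0}|E_P\varphi_N-a|\ge c .
$$

*In (ii), the constant $c$ may depend on $a$.*

Part (i) bounds from below the total variation distance to every symmetric law, and hence to every mixture of centred Gaussian laws. The exponents in Theorems 1 and 3 are therefore optimal. We do not determine the subpolynomial factors. Some requirement on power is needed in (ii), since a test that ignores the data has exact level.

## Supplementary material

### A Conventions and standard facts

Constants $C,c>0$ are uniform over the class of laws considered, and $N$ is large. The symbol $\ell$ denotes a power of $\log N$ that may change between occurrences. For every $\epsilon>0$, we have $k\le\ell=o(G^\epsilon)$ and $G=o(N^\epsilon)$.

A quantity is *negligible* if it is uniformly $O(N^{-M})$ for every $M$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. This property survives polynomially many intersections.

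**(F1)** Suppose that i.i.d. variables $U_i$ have variance at most $\sigma^2$ and $Ee^{|U_i|/M}\le C$. Then the mean of $n'\le N$ of them is w.o.p. within $\ell(\sigma/\sqrt{n'}+M/n')$ of its expectation. This is Bernstein's inequality after truncation at $M\log^2N$. For bounded kernels it also holds for U-statistics of order two (Hoeffding, 1963, Section 5).

**(F2)** Let $\mathcal B$ be a set of functions on $[0,1]$ with uniformly bounded supremum norm and total variation. Its $L_2$ bracketing entropy at radius $\epsilon$ is $O(1/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The same holds for $\{\chi(h):h\in\mathcal B\}$, since
$$
|\chi(h)-\chi(h')|\le C|h-h'|(T)(1+|m_{\theta^*}|)+C\|h-h'\|_{L_1}.
$$
Apply the bracketing maximal inequalities (van der Vaart, 1998, Lemma 19.34 and Corollary 19.35). The empirical process of $\chi(h)$ has bounded expected supremum and is asymptotically equicontinuous in $\|h\|_{L_2}$, uniformly in $P$. By Dudley's bound, its Gaussian counterpart has the same properties.

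### B The batch statistics

**Lemma 1.** *Let Assumptions 2 and 3 hold, and fix $\theta\in\Theta$.*

*(a) $\|E\widehat\Psi(\theta)-\Psi(\theta)\|\le N^{-\kappa+o(1)}$ and $E\|\widehat\Psi(\theta)\|^2\le\ell$.*

*(b) W.o.p., $\|\widehat\Psi(\theta)-\Psi(\theta)\|\le\ell n^{-1/2}$.*

*(c) Suppose that $P\in\mathcal P(CN^{-1/2})$ and $\|\theta-\theta^*\|\le N^{-1/3}$. With $\mathbb P$ the block mean, w.o.p.*
$$
\widehat\Psi(\theta)-\Psi(\theta)=(\mathbb P-P)\chi(\iota)+O(\ell G^{-1}n^{-1/2}).
$$

*Proof.* The functions $\gamma_l$ do not depend on the basis, so take $u$ orthonormal in $L_2(P)$ cube by cube. Let $\Pi$ be the $L_2(P)$ projection onto its span.

The density of $Z$ is bounded above and below. Hence $\|u\|^2\le CK$, and $\Pi$ is bounded in supremum norm on each cube. Let $f$ be a coordinate of $\iota\mu_\theta$. The cubes respect the $k$ intervals, so Taylor's theorem gives
$$
\|\pi_0-\Pi\pi_0\|_\infty\le CK^{-\alpha/d},\qquad \|f-\Pi f\|_\infty\le CK^{-\beta/d}.
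$$
By orthogonality,
$$
|Q(f-\Pi f)|=|P\{(\pi_0-\Pi\pi_0)(f-\Pi f)\}|\le CK^{-\kappa}=N^{-\kappa+o(1)}. \tag{B.1}
$$

The matrices $V_l$ are block diagonal, with blocks of bounded size. By (F1), w.o.p. all entries of $V_l-I$ and of $\sqrt K(\mathbb Q_l-Q)u$ are at most $\ell\sqrt{K/n_0}\le\ell G^{-4}$ in absolute value. Since $u^\top Qu=\Pi\pi_0$, on this event
$$
\|\gamma_1-\pi_0\|_\infty+\|u^\top e_1\|_\infty\le\ell G^{-4}. \tag{B.2}
$$
The recursion $e_l=(I-V_lV_0^{-1})e_{l-1}$ at least halves the norm in every cube. By induction, no $\gamma_l$ is reset, and $e_L$ is negligible. Outside this event we still have $\|e_L\|\le\ell\sqrt K$. Hence $E\|e_L\|$ is negligible.

Write $\Pi f=c_f^\top u$, so that $\|c_f\|\le C$, and let $\iota_f$ be the indicator that occurs in $f$. The definition of $e_L$ gives $\sum_l\mathbb P_l(\gamma_l\Pi f)=\mathbb Q_1\Pi f-c_f^\top e_L$. Also, $P\{\gamma_l(\iota_fm_\theta-\Pi f)\}=0$, because $\gamma_l$ lies in the span of $u$. The corresponding coordinate of $\widehat\Psi(\theta)-\Psi(\theta)$ therefore equals
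$$
\sum_{l=1}^L(\mathbb P_l-P)\{\gamma_l(\iota_fm_\theta-\Pi f)\}+(\mathbb Q_1-Q)\Pi f-c_f^\top e_L-Q(f-\Pi f). \tag{B.3}
$$

Each $\gamma_l$ is bounded and depends only on earlier pieces. The first two terms of (B.3) thus have mean zero, and (B.1) gives the bias bound in (a). The moment bound follows from the bounds on the $\gamma_l$.

Apply (F1) conditionally on earlier pieces. W.o.p., the terms with $l\ge2$ sum to $O(\ell G^{-3}n_0^{-1/2})=O(\ell G^{-1}n^{-1/2})$. The term with $l=1$ and the U-statistic are $O(\ell n^{-1/2})$. Since $\kappa>1/2$, this proves (b).

For (c), use (B.2), Assumption 3(ii) and (F1). In the two leading terms, they allow us to replace $\gamma_1$, $m_\theta$ and $\Pi f$ by $\pi_0$, $m_{\theta^*}$ and $\iota_f\mu_{\theta^*}$, within the stated error. Hoeffding's decomposition gives
$$
(\mathbb Q_1-Q)(\iota_f\mu_{\theta^*})=(\mathbb P_1-P)\int\iota_f(s)\mu_{\theta^*}(s,X)\,dF_T(s)+(\mathbb P_1-P)(\iota_f\Delta_{\theta^*})+U .
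$$
The middle term is w.o.p. $O(\ell/n)$. The degenerate U-statistic $U$ has a bounded kernel, so $EU^{2j}=O(n^{-2j})$ for every $j$, and $|U|\le n^{-3/4}$ w.o.p. Finally, replacing $\mathbb P_1$ by $\mathbb P$ costs $O(\ell G^{-2}n^{-1/2})$, by (F1). ∎

Let $\dot\Psi=\int\iota\dot\Delta^\top dF_T$ and $M=I-\dot\Psi A$.

**Lemma 2.** *Let $P\in\mathcal P(CN^{-1/2})$. W.o.p., the pilot minimum is below $N^{-1/3}$, $\|\tilde\theta-\theta^*\|\le\ell n^{-1/2}$, and $\tilde\Gamma=\Gamma+O(1/k)$. Conditionally on such a pilot block, the batch statistics are i.i.d. and have the following properties.*

*(a) W.o.p., $S=\sqrt{Rn}\,M\,\mathbb P\chi(\iota)+O(\ell/G)$, where $\mathbb P$ is the batch mean.*

*(b) If $P\in\mathcal P_0$, then $\|\sqrt G\,ES\|\le N^{1/2-\kappa+o(1)}$.*

*Proof.* **The pilot block.** Replacing a function of bounded variation by its interval averages has $L_1$ error $O(1/k)$. Also, $\|\Delta_\theta-\Delta_{\theta^*}\|_\infty\le C\|\theta-\theta^*\|$. Assumption 5 therefore gives
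$$
\|\Psi(\theta)-\Psi(\theta^*)\|_1\ge c\|\theta-\theta^*\|.
$$
Letting $\theta\to\theta^*$ in Assumption 5 shows that the singular values of $\Gamma$ are at least $1/C_0$.

Apply Lemma 1(b) on the net and on its translates by $\delta$ along the coordinate axes. W.o.p., the pilot minimum and $\|\tilde\theta-\theta^*\|$ are at most $\ell n^{-1/2}$, and $\|\tilde\Psi'-\dot\Psi\|\le N^{-1/4+o(1)}$. It follows that $\tilde\Gamma=\Gamma+O(1/k)$ and that $A$ has bounded entries. Since $A\tilde\Psi'=I$, we also have $\|I-A\dot\Psi\|\le N^{-1/4+o(1)}$. Fix a pilot block with these properties.

**The map $\mathcal F$.** Put
$$
\psi(\vartheta)=\{\Psi(\tilde\theta+\delta\vartheta)-\Psi(\theta^*)\}/\delta,\qquad c^*_\nu=\psi(\nu),\qquad \vartheta^*=(\theta^*-\tilde\theta)/\delta .
$$
Then $\psi(\vartheta^*)=0$ and $\|\vartheta^*\|\le N^{-1/4+o(1)}$. The derivatives of $\psi$ of order $j\le D+1$ are $O(\delta^{j-1})$.

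Interpolation reproduces the Taylor polynomials of $\psi$ of degrees $D$ and $1$. On the unit ball, this gives
$$
c^*(\vartheta)=\psi(\vartheta)+O(\delta^D),\qquad \nabla c^*(\vartheta)=\dot\Psi+O(\delta).
$$
In particular, $\|I-A\nabla c^*(\vartheta)\|\le N^{-1/5}$ there. The iterates (3.1) for $c^*$ therefore satisfy
$$
\|\vartheta_{i+1}-\vartheta^*\|\le N^{-1/5}\|\vartheta_i-\vartheta^*\|+\ell\delta^D .
$$
Hence $\|\vartheta_i\|\le N^{-1/5}$ for all $i$, and
$$
\|\mathcal F(c^*)\|\le N^{-D/5}. \tag{B.4}
$$

Differentiate (3.1) at $c^*$ in the direction of an array $e$. This gives
$$
d\vartheta_{i+1}=\{I-A\nabla c^*(\vartheta_i)\}\,d\vartheta_i-Ae(\vartheta_i)=-Ae(0)+O(\ell N^{-1/5}\|e\|).
$$
Consequently,
$$
\mathcal F'(c^*)e=Me(0)+O(\ell N^{-1/5}\|e\|). \tag{B.5}
$$
The coefficients of $\mathcal F$ and $\overline{\mathcal F}$ are at most $\ell$, and $c^*$ is bounded.

**Proof of (a).** Let $e^i=\hat c^i-c^*$, and let $\bar e$ be the average of these arrays. By Lemma 1(b), $\|e^i\|\le\ell n^{-1/2}/\delta$ w.o.p. Symmetry of $\overline{\mathcal F}$ gives
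$$
\overline{\mathcal F}(\hat c^1,\dots,\hat c^R)=\mathcal F(c^*)+\mathcal F'(c^*)\bar e+O\big(\ell\max_i\|e^i\|^2\big).
$$
Use (B.4), (B.5) and $D\ge3$. Before resetting, we obtain $S=\sqrt{Rn}\,M\delta\bar e(0)+O(N^{-1/6})$.

Lemma 1(c) and the identity $P\chi(\iota)=\Psi(\theta^*)$ give $\delta\bar e(0)=\mathbb P\chi(\iota)+O(\ell G^{-1}n^{-1/2})$. In particular, $\|S\|\le\ell$ w.o.p., so no reset occurs. This proves (a).

**Proof of (b).** The blocks are independent and $\overline{\mathcal F}$ is affine in each argument. Before resetting, $S$ therefore has mean $\sqrt{Rn}\,\delta\,\mathcal F(E\hat c)$ and second moment at most $N^C$. By the Cauchy–Schwarz inequality, resetting changes the mean by a negligible amount.

Under $H_0$, Lemma 1(a) gives $E\hat c=c^*+O(N^{-\kappa+o(1)}/\delta)$. Now (b) follows from (B.4), since $D/5\ge\kappa$ and $GRn\le N$. ∎

### C The Gaussian transformation

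**Lemma 3.** *Let $S_1,\dots,S_G$ be i.i.d. in $\mathbb R^k$, with $\|S_j\|\le G^{1/10}$. Put $b=\sqrt G\,ES_1$ and $\Sigma=ES_1S_1^\top$. Let $\Omega$ be a nonrandom matrix, and suppose that*
$$
\|b\|\le C,\qquad \|\Omega\|\le C,\qquad \tfrac12k^{-4}I\preceq\Omega-\Sigma\preceq2k^{-4}I .
$$
*Generate $\xi$ as in Step 3, with $\Omega$ in place of $\widehat\Omega$.*

*(a) With probability tending to one, $\|\xi-G^{-1/2}\sum_jS_j\|\le1/k$.*

*(b) Suppose that $r=(b^\top\Omega^{-1}b)^{1/2}\le1$. Then $|P(\xi\in B)-\int_B\phi_\Omega|$ is at most $Cr$ for all Borel sets $B$, and at most $Cr^2$ when $B=-B$, up to a negligible term.*

*Proof.* Put
$$
x_j=S_j/\sqrt G,\qquad U=\sum_jx_j,\qquad \Xi=\Omega-\sum_jx_jx_j^\top .
$$
By Bernstein's inequality, the following event $\mathcal E$ holds w.o.p.:
$$
\|U\|\le\tfrac12\log N,\qquad \tfrac14k^{-4}I\preceq\Xi\preceq3k^{-4}I .
$$
For any $y\in\mathbb R^k$, write $z=y+\mathrm i\zeta$. Differentiating the Gaussian inversion formula gives
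$$
\varrho(x)=(2\pi)^{-k}\int_{\mathbb R^k}\exp\big(-z^\top x+\tfrac12z^\top\Omega z\big)\prod_j(1+z^\top x_j)\,d\zeta . \tag{C.1}
$$

**A relative approximation.** Work on $\mathcal E$, let $\|x\|\le\log N$, and choose $y=\Xi^{-1}(x-U)$. Then $\|y\|\le\ell$.

First suppose that $\zeta^\top\Xi\zeta\le\log^2N$. Then $|z^\top x_j|\le\ell G^{-2/5}$, and
$$
\prod_j(1+z^\top x_j)=\exp\Big\{z^\top U-\tfrac12\sum_j(z^\top x_j)^2+O(\ell G^{-1/5})\Big\}.
$$
The integrand in (C.1) is therefore
$$
\exp\big(-\tfrac12y^\top\Xi y-\tfrac12\zeta^\top\Xi\zeta\big)\{1+O(\ell G^{-1/5})\}.
$$

For general $\zeta$, use
$$
|1+z^\top x_j|^2\le(1+y^\top x_j)^2\exp\{(1+\ell G^{-2/5})(\zeta^\top x_j)^2\}.
$$
Also, $\sum_j(\zeta^\top x_j)^2\le Ck^4\zeta^\top\Xi\zeta$. Comparison with the value at $\zeta=0$ bounds the modulus of the integrand by $2\exp(-\tfrac12y^\top\Xi y-\tfrac14\zeta^\top\Xi\zeta)$. Relative to the Gaussian integral, the region $\zeta^\top\Xi\zeta>\log^2N$ thus contributes at most $2^{k+1}e^{-(\log N)^2/8}$. We conclude that, on $\mathcal E$,
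$$
\varrho(x)=\{1+o(1)\}\,\phi_\Xi(x-U)>0\qquad\text{uniformly for }\|x\|\le\log N . \tag{C.2}
$$

**The negative part.** Now choose $y=\Omega^{-1}x$, which is nonrandom. By independence,
$$
E\prod_j|1+z^\top x_j|^2\le\exp\big(2y^\top b+y^\top\Sigma y+\zeta^\top\Sigma\zeta\big).
$$
Minkowski's inequality in (C.1) gives
$$
\begin{aligned}
\{E\varrho(x)^2\}^{1/2}
&\le(2\pi)^{-k}e^{\,y^\top b-y^\top(\Omega-\Sigma)y/2}\int e^{-\zeta^\top(\Omega-\Sigma)\zeta/2}\,d\zeta\\
&\le\exp\big(Ck^4-ck^{-4}\|x\|^2\big).
\end{aligned}
$$
The integral of this bound over $\mathbb R^k$ is $N^{o(1)}$. Its integral over $\|x\|>\log N$ is negligible. Let $\varrho_-$ be the negative part of $\varrho$. By (C.2) and the Cauchy–Schwarz inequality,
$$
E\int\varrho_-\le\int_{\|x\|>\log N}E|\varrho(x)|\,dx+P(\mathcal E^c)^{1/2}N^{o(1)},
$$
which is negligible. Since $\int\varrho=1$, the sampling density of $\xi$ is within $2\int\varrho_-$ of $\varrho$ in $L_1$.

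**Conclusion.** On $\mathcal E$ we have $\operatorname{tr}\Xi\le3k^{-3}$. By Chebyshev's inequality, $\phi_\Xi(\cdot-U)$ gives mass $1-O(1/k)$ to the ball of radius $1/k$ about $U$. Together with (C.2), this proves (a).

The unconditional density of $\xi$ is within a negligible $L_1$ distance of
$$
E\varrho=(1-G^{-1}b^\top\nabla)^G\phi_\Omega=\sum_{j=0}^G\binom Gj(-G)^{-j}(b^\top\nabla)^j\phi_\Omega .
$$
The Hermite polynomial of degree $j$ has Gaussian $L_2$ norm $\sqrt{j!}$. Hence $\|(b^\top\nabla)^j\phi_\Omega\|_{L_1}\le\sqrt{j!}\,r^j$, and the $j$th term has $L_1$ norm at most $r^j/\sqrt{j!}$. The term with $j=1$ is odd, so it integrates to zero over a symmetric set. This proves (b). ∎

### D Proofs of Theorems 1–3

Let $P\in\mathcal P(CN^{-1/2})$, and condition on a pilot block as in Lemma 2. The matrix $A$ has bounded entries and the columns of $\dot\Psi$ have bounded $\ell_1$ norm. Hence $M$ is bounded on $\ell_1$, and $\Omega_0=\operatorname{Var}\{M\chi(\iota)\}$ has bounded norm.

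Taking moments in Lemma 2(a) gives $\|\sqrt G\,ES\|\le C$ and $ESS^\top=\Omega_0+O(\ell/G)$. By Hoeffding's inequality, w.o.p.
$$
\widehat\Omega=ESS^\top+k^{-4}I+O(\ell G^{-1/20}). \tag{D.1}
$$
Thus Lemma 3 applies conditionally on $\mathcal D$, outside an event of negligible probability.

**The rates.** Under $H_0$, Lemma 2(b) gives $r\le Ck^2\|b\|\le N^{1/2-\kappa+o(1)}$. The map from $\xi$ to $\tilde J_N$ is linear, so the preimage of a symmetric set is symmetric. Lemma 3(b) now proves Theorem 1(iii) and (iv).

**The expansion.** Let $\mathbb P'$ be the mean over the $N'=GRn$ observations in the last $G$ batches. Then $N'/N\to1$. Since $\|\overline{\mathscr H}_t\|\le C\sqrt k$, Lemmas 2(a) and 3(a) give, uniformly in $t$,
$$
\tilde J_N(t)=\sqrt{N'}\,\mathbb P'\chi(h_t)+o_P(1),
$$
where
$$
h_t=\overline{\mathscr H}_t^\top M\iota=\overline{\mathscr H}_t^\top\iota-\overline{\mathscr H}_t^\top\dot\Psi(\tilde\Gamma^\top\tilde\Gamma)^{-1}\tilde\Gamma^\top W\iota .
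$$
Averaging over intervals does not increase total variation. The functions $h_t$ therefore have uniformly bounded supremum norm and variation. Lemma 2 also gives $\sup_t\|h_t-\mathscr H_t^\perp\|_{L_2}\le Ck^{-1/2}$.

By (F2) and the bound $|P\chi(h)|\le CN^{-1/2}\|h\|_{L_2}$, we may replace $h_t$ by $\mathscr H_t^\perp$. We may then restore the $o(N)$ omitted observations. This proves Theorem 1(i) and the first claim of Theorem 2(i).

**The reference law.** By (D.1), w.o.p. $0\preceq\widehat\Omega-\Omega_0\preceq2k^{-4}I$. Conditionally, $J_N^*$ is thus distributed as a sum of two independent Gaussian processes. The first has the covariance of $\chi(h_t)$, and the second has supremum $O_P(1/k)$. The Gaussian part of (F2) lets us replace $h_t$ by $\mathscr H_t^\perp$ again. This completes Theorem 2(i).

**Weak convergence.** By Assumption 4, the covariance functions of $\eta$ are bounded and equicontinuous over $\mathcal P_0$. Every sequence in $\mathcal P_0$ therefore has a subsequence along which they converge uniformly and $F_T$ converges weakly.

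Along it, (F2) and the Lindeberg theorem show that $J_N^\eta$ converges weakly to a centred Gaussian process $J$ with continuous paths. The processes $\tilde J_N$ and, conditionally, $J_N^*$ have the same limit. The continuous mapping theorem applies to both statistics. A constant sequence of laws gives Theorem 1(ii).

**Theorem 3.** Outside an event of negligible probability, $\hat p$ is an even function of $\xi$, given $\mathcal D$ and the tie-breaking variable. It is exactly uniform when $\xi$ is replaced by $\xi^*$. The bound follows from Theorem 1(iv).

For equivalence, take a subsequence as above. By Assumption 5, $\Upsilon(J)$ is not almost surely zero. A continuous seminorm of a centred Gaussian element that is not almost surely zero has a continuous distribution function, strictly increasing on $[0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Section 11). Hence the feasible and infeasible critical values have the same limit, which is not an atom. The two statistics differ by $o_P(1)$, so the tests agree with probability tending to one.

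**Theorem 2(ii).** The functions $\Delta_\theta$ are uniformly Hölder continuous in $t$. Therefore $\|\Psi(\theta)\|_1\to\int|\Delta_\theta|\,dF_T$ uniformly in $\theta$. If $H_0$ fails, the limit is continuous and positive on the compact set $\Theta$. Apply Lemma 1(b) on the net. ∎

### E Proof of Theorem 4

**A family of null laws.** Both residuals are nondecreasing in $\epsilon$. A suitable multiple $\varsigma$ of $\tanh\epsilon-E^\circ\tanh\epsilon$ is therefore bounded and satisfies $E^\circ(\varsigma\mid Z)=0$ and $E^\circ(m_{\theta^*}\varsigma\mid Z)=1$.

By nondegeneracy, we can choose a smooth function $v$ and a point $t_0$ such that the continuous function
$$
\lambda(t)=\int_0^1\mathscr H_t^\perp(s)v(s)\,ds,
$$
computed under $P^\circ$, has $\lambda(t_0)\ne0$.

Let $H\ge1$ be a constant to be chosen. In this section, partition $[0,1]^d$ into $K$ equal cubes, where $K^{1/d}$ is the least even integer with $K\ge HN$. Take $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. On each cube place a copy of $\prod_{i=1}^d\varphi(z_i)$, with its argument rescaled, multiplied by an independent fair sign. Call the sum $\Phi_\omega$, where $\omega$ is the vector of signs. Its square $\Phi^2$ does not depend on $\omega$. Put
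$$
\varepsilon_1=K^{-\alpha/d},\qquad \varepsilon_2=K^{-\beta/d},\qquad s_N=\sqrt N\varepsilon_1\varepsilon_2\sim H^{-\kappa}N^{1/2-\kappa},\qquad \rho=\varepsilon_1\varepsilon_2\,v(T)\Phi^2\varsigma .
$$

Split the design space into two halves at $x_1=1/2$. For $\sigma=(\sigma_1,\sigma_2)\in\{-1,1\}^2$, let $P_{\sigma,\omega}$ have the following density with respect to $P^\circ$ on half $j$:
$$
f_{\sigma_j,\omega}=(1+\varepsilon_1\Phi_\omega)(1+\sigma_j\varepsilon_2v\Phi_\omega\varsigma)=1+\sigma_j\rho+\Phi_\omega(\varepsilon_1+\sigma_j\varepsilon_2v\varsigma).
$$
Each such observed law arises from potential outcomes satisfying Assumption 1.

The marginals of $T$ and $X$ remain uniform, and $\pi_0=1/(1+\varepsilon_1\Phi_\omega)$. The function $\mu_\theta$ differs from its value under $P^\circ$ by
$$
\sigma_j\varepsilon_2\,v\,\Phi_\omega\,E^\circ(m_\theta\varsigma\mid T).
$$
The last factor is smooth, and the whole expression integrates to zero over $x$. Thus $\Delta_\theta$, and hence $\mathscr H_t^\perp$, are the same as under $P^\circ$.

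The Hölder norms of $\pi_0$ and $\mu_\theta$ are bounded independently of $H$. The densities tend uniformly to one, and the covariance of $\eta$ tends to its value under $P^\circ$. For large $C_0$, all the laws $P_{\sigma,\omega}$ therefore belong to $\mathcal P_0$ once $N$ is large. Constants below do not depend on $H$.

**A difference in one half.** Every cube has probability $1/K$ under all these laws. Condition on the half to which each observation belongs. After averaging over $\omega$, the two halves are independent.

Let $M_\pm^j$ be the averaged joint law of the observations in half $j$ when $\sigma_j=\pm1$. Let $M_0^j$ be the analogous law for the auxiliary density
$$
f_{-,\omega}+2\rho=1+\rho+\Phi_\omega(\varepsilon_1-\varepsilon_2v\varsigma).
$$

To compare $M_+^j$ with $M_0^j$, condition further on the cubes to which the observations belong. Both laws then factorize over cubes. In a cube with $n'$ observations, their densities are
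$$
\sum_{|I|\text{ even}}\ \prod_{i\in I}\Phi_i(\varepsilon_1\pm\varepsilon_2v_i\varsigma_i)\prod_{i\notin I}(1+\rho_i),
$$
where $\Phi$ denotes the unsigned bump. Both densities are at least $2^{-n'}$.

In their difference, the product over $I$ contributes only odd powers of $\varepsilon_2$, and hence also odd powers of $\varepsilon_1$. The squared Hellinger distance in the cube is therefore at most $C^{n'}(\varepsilon_1\varepsilon_2)^21\{n'\ge2\}$. Sum over cubes and average over the binomial counts. This bounds the total squared Hellinger distance by
$$
K(\varepsilon_1\varepsilon_2)^2\sum_{n'\ge2}\frac{(CN/K)^{n'}}{n'!}\le\frac{Cs_N^2}H .
$$
In total variation norm, it follows that
$$
\|M_+^j-M_0^j\|\le Cs_NH^{-1/2}. \tag{E.1}
$$

For fixed $\omega$, the likelihood ratio of the auxiliary law to the law with $\sigma_j=-1$ is $\prod_i(1+2\rho_i/f_{-,\omega,i})$. The terms $\rho_i/f_{-,\omega,i}$ are independent and centred, with variance $O(s_N^2/N)$. By orthogonality, the ratio equals $1+2s_N\Lambda_j$ plus a remainder of $L_2$ norm $O(s_N^2)$, where
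$$
\Lambda_j=N^{-1/2}\sum_{i\text{ in half }j}\frac{v\Phi^2\varsigma}{f_{-,\omega}}(O_i).
$$
Combine this with (E.1). The signed measure $M_+^j-M_-^j$ is $2s_N$ times the $\omega$-average of the law with $\sigma_j=-1$ weighted by $\Lambda_j$. The error has norm $O(s_NH^{-1/2}+s_N^2)$.

**First and second differences.** Let $\overline E_\sigma$ denote expectation under $P_{\sigma,\omega}^N$, averaged over $\omega$. Let $\psi_N$ be any statistic with $|\psi_N|\le1$. A difference in the first half gives
$$
\overline E_{+-}\psi_N-\overline E_{--}\psi_N=2s_N\,\overline E_{--}(\psi_N\Lambda_1)+O(s_NH^{-1/2}+s_N^2). \tag{E.2}
$$
The second difference corresponds to $(M_+^1-M_-^1)\otimes(M_+^2-M_-^2)$. Hence
$$
\sum_\sigma\sigma_1\sigma_2\,\overline E_\sigma\psi_N=4s_N^2\,\overline E_{--}(\psi_N\Lambda_1\Lambda_2)+O(s_N^2H^{-1/2}+s_N^3). \tag{E.3}
$$

**The limits.** Under $P_{--,\omega}$, along any sequence of sign vectors, $(J_N^\eta,\Lambda_1,\Lambda_2)$ converges weakly to a centred Gaussian element $(J,\Lambda_1^\infty,\Lambda_2^\infty)$. This follows from (F2) and the Lindeberg theorem. The process $J$ has the law of $J_\infty$ under $P^\circ$. The two scalars are independent and have a common variance $V>0$. Moreover,
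$$
\operatorname{Cov}\{J_N^\eta(t),\Lambda_j\}=\int_{\text{half }j}\pi_0\,\mathscr H_t^\perp v\,\Phi^2\,dz\to\tfrac12\lambda(t),
$$
because $\Phi^2$ has mean one on every cube. The limit law does not depend on $H$. The variables $\Lambda_1$ and $\Lambda_1\Lambda_2$ are bounded in $L_2$, so the expectations below converge.

For (i), take $\psi_N=\operatorname{sign}\check J_N(t_0)$. Then
$$
\overline E_{--}(\psi_N\Lambda_1)\to E\{\Lambda_1^\infty\operatorname{sign}J(t_0)\},
$$
which is nonzero because $\lambda(t_0)\ne0$. Choose $H$ large and fixed. By (E.2), $|E_P\psi_N|\ge cs_N$ for some null law in the family. This proves (i).

For (ii), take $\psi_N=\varphi_N$. The critical values $c_P$ converge to $c^\circ=c_{P^\circ}$. Put $\zeta_\pm=(\Lambda_1^\infty\pm\Lambda_2^\infty)/\sqrt{2V}$. These are standard normal, and $\zeta_-$ is independent of $(J,\zeta_+)$. Since $\Lambda_1^\infty\Lambda_2^\infty=\tfrac V2(\zeta_+^2-\zeta_-^2)$, first-order equivalence gives
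$$
\overline E_{--}(\varphi_N\Lambda_1\Lambda_2)\to\tfrac V2\operatorname{Cov}\big(1\{\Upsilon(J)>c^\circ\},\zeta_+^2\big). \tag{E.4}
$$

Write $J=J'+\zeta_+\lambda/\sqrt{2V}$, where $J'$ is centred Gaussian and independent of $\zeta_+$. By Anderson's (1955) inequality, the Gaussian measure of a symmetric convex set does not increase as the set is translated along a ray from the origin. The conditional rejection probability is thus even in $\zeta_+$ and nondecreasing in $|\zeta_+|$.

This probability tends to one as $|\zeta_+|\to\infty$, because $\Upsilon(\lambda)>0$, and its mean is $a<1$. It is therefore nonconstant, and the covariance in (E.4) is strictly positive.

Choose $H$ large and fixed. The right side of (E.3) is then at least $cs_N^2$ for large $N$. Since $\sum_\sigma\sigma_1\sigma_2=0$, the left side is at most $4\sup_{P\in\mathcal P_0}|E_P\varphi_N-a|$. This proves (ii). ∎
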